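# Calibrated learning of monotone functions of matrix product states and of quantum samples of mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential methods learn a quantum state efficiently when its Schmidt ranks are polynomial. We show that they can be boosted to learn states far outside this class, and we give a single polynomial-time algorithm with two guarantees. First, it learns every state obtained by applying an unknown monotone activation to the amplitudes of an unknown matrix product state of polynomial bond dimension, provided the activation fixes zero and has inverse-polynomial margin. Some of these states need exponential bond dimension, in every qubit order, to be approximated to error $n^{-2}$. Second, it learns every mixture of $k$ product distributions on $n$ bits from copies of its quantum sample, in time polynomial in $n$, $k$ and the inverse error. This extends to hidden Markov models of polynomial size and ambiguity, whose density estimation from classical samples is at least as hard as learning parity with noise. If quantum-secure pseudorandom functions exist in $\mathrm{NC}^1$, the margin assumption cannot be removed, even for the ReLU activation.

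## I. Introduction

Learning a distribution from samples is a basic task of learning theory, and simple models already make it difficult. For probabilistic automata, density estimation is at least as hard as learning parity with noise [1]. For mixtures of $k$ product distributions on $n$ bits, the algorithms of Refs. [2, 3] have an exponent that grows with $k$, and an algorithm polynomial in both $n$ and $k$ would learn decision trees from uniform random examples [2]. Conditional queries remove these difficulties [4], but they require control of the source.

In the quantum version of the task, the learner receives copies of a state. Cramer et al. showed that matrix product states (MPS) can be learned by a sweep along the chain [5]. Jing, Liu, Ren and Wang proposed a variational sweep, the quantum sequential scattering model, and tested it on physical states and on amplitude-encoded data [6]. The width of their layers is set by the Schmidt ranks of the target, and they identify growing entanglement as the limit of their method.

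Later work has made the sweep robust. Bakshi et al. find, for any input, an MPS of larger bond dimension that is nearly as close as the best MPS of a given bond dimension [7]. A proper learner is given in Ref. [8]. The work closest to ours is that of Arunachalam and Dutt [9], who boost the learner of Ref. [7] to learn linear combinations of MPS with coefficients of small $\ell_1$ norm. At polynomial cost, all these methods return a state of polynomial Schmidt rank. They therefore cannot learn a target that is far from every such state.

This restriction matters for amplitude encodings. A square root, a threshold or a rectifier is a simple operation on a table of numbers, yet it can destroy low rank. We show that tomography does not need the amplitudes to have low rank. It suffices that, for every number $z$, a low-rank vector of moderate norm points from $z$ towards the amplitude of each string. The learner need not know these vectors.

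The algorithm adapts multicalibration [10], in the form of boosting on the level sets of the current predictor [11]. Classical work has used monotonicity and calibration to handle unknown link functions [12, 13], and our certificates resemble the identification functions of Ref. [14]. Boosting from quantum examples goes back to Bshouty and Jackson [15]. The new difficulty here is that there are no labelled examples and no known input distribution. The target may be concentrated on an exponentially small unknown set of strings, and each intermediate hypothesis must itself be a preparable state.

Section II fixes the setting and Section III states the results. Section IV describes the algorithm, and Section V discusses what remains open. The proofs are in the appendices.

## II. Preliminaries

### A. Classical distribution learning

A hidden Markov model (HMM) with $r$ states generates a string $x\in\{0,1\}^n$ and a hidden path $\pi\in[r]^n$ with probability
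$$P(\pi,x)=\prod_{t=1}^n T_t(x_t,\pi_t\mid\pi_{t-1}),$$
where $\pi_0$ is fixed. Its output distribution is $p(x)=\sum_\pi P(\pi,x)$. We define its *ambiguity* as
$$\sum_x\Big(\sum_\pi\sqrt{P(\pi,x)}\Big)^2 .$$
By Cauchy–Schwarz, this is at most the expected number of paths consistent with a sample from $p$. A mixture of $k$ product distributions has $k$ states and ambiguity at most $k$. The same bound on ambiguity holds for mixtures of $k$ Markov chains or of $k$ probabilistic deterministic automata.

The *quantum sample* of $p$ is the state $\sum_x\sqrt{p(x)}\,|x\rangle$. It has no register for the hidden path.

### B. Quantum state learning

We identify vectors with functions on $\{0,1\}^n$, and $\|\cdot\|$ is the Euclidean norm. For complex numbers we write $a\cdot b=\operatorname{Re}(\bar ab)$. For real $a$ we write $a_+=\max(a,0)$.

An algorithm *learns* a unit vector $\psi$ to error $\varepsilon$ if, given copies of it, it outputs with probability at least $0.99$ a classical description of a vector $\phi$ with $\|\phi-e^{i\theta}\psi\|\le\varepsilon$ for some $\theta$. The description must support three operations in polynomial time:

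- classical evaluation of $\phi(x)$;
- classical sampling from $|\phi|^2/\|\phi\|^2$;
- quantum preparation of $\phi/\|\phi\|$.

The last two may have exponentially small error. When $\psi$ is a quantum sample of $p$, the distribution $|\phi|^2/\|\phi\|^2$ is within $2\varepsilon$ of $p$ in total variation. Running time always includes the number of copies.

### C. Matrix product states and sequential circuits

Let $\mathcal M_r$ be the set of unit vectors whose Schmidt rank between the first $t$ qubits and the rest is at most $r$, for every $t$. These are the MPS of bond dimension $r$. Given the tensors of such a state, one can evaluate and sample it classically, and prepare it by a sequential circuit [16], in time $\operatorname{poly}(n,r)$.

We use one learning result as a black box.

**Fact 1** ([7], Theorem 1.5). *Given copies of any $n$-qubit state $\rho$, one can find in time $\operatorname{poly}(n,r,1/\tau)$, with probability at least $0.99$, a unit MPS $h$ of bond dimension $\operatorname{poly}(n,r,1/\tau)$ such that*
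$$\langle h|\rho|h\rangle\ge\max_{g\in\mathcal M_r}\langle g|\rho|g\rangle-\tau .$$

## III. Main results

The contributions are **(1)** a sufficient condition for efficient tomography that allows exponential Schmidt rank, **(2)** its verification for monotone functions of MPS with a margin, **(3)** its verification for quantum samples of mixtures, and **(4)** lower bounds showing that these states lie beyond MPS tomography and, under a cryptographic assumption, that the margin is needed.

### A. Learning from low-rank certificates

**Definition 1.** Let $K\ge1$. An *$(r,K,\alpha)$-certificate* for a unit vector $\psi$ assigns to every $z\in\mathbb C$ a vector $g_z$ and a number $\kappa_z\in\mathbb C$ such that
$$\big(g_z(x)-\kappa_zz\big)\cdot\big(\psi(x)-z\big)\ \ge\ |\psi(x)-z|^2-e(x)\qquad\text{for all }x,z, \tag{1}$$
and the following conditions hold.

1. Each $g_z$ is a linear combination of vectors in $\mathcal M_r$ with coefficients of $\ell_1$ norm at most $K$.
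2. There is one vector $U$ with $\|U\|\le K$ and $|g_z(x)|\le U(x)$ for all $x,z$.
3. $\operatorname{Re}\kappa_z\ge1$ and $|\kappa_z|\le K$.
4. $e\ge0$ and $\sum_xe(x)\le\alpha$.

**Proposition 1.** *Suppose that $\psi'$ has an $(r,K,\alpha)$-certificate with $\alpha\le1/2$, and that $\psi$ is a unit vector with $\|\psi-\psi'\|\le\delta\le1/(4K)$. Given $r$, $K$, $\varepsilon\in(0,1)$ and copies of $\psi$, Algorithm 1 runs in time $\operatorname{poly}(n,r,K,1/\varepsilon)$. With probability at least $0.99$ its output satisfies, up to a global phase,*
$$\|\phi-\psi'\|\le\sqrt{\alpha+3K\delta}+\varepsilon .$$
*If the right side is at most $3/4$, the output supports the three operations of Section II B.*

The choice $g_z=\psi$, $\kappa_z=1$ recovers the MPS result of Ref. [9]. The applications below use the freedom to let $g_z$ and $\kappa_z$ vary with $z$.

### B. Unknown monotone activations

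A *monotone activation* is a map $\sigma:\mathbb C\to\mathbb C$ with $\sigma(0)=0$ such that $\sigma(a)$ is a subgradient at $a$ of one convex function $\Phi:\mathbb C\to\mathbb R$. Examples are $\sigma(a)=f(\operatorname{Re}a)$ and $\sigma(a)=f(|a|)\,a/|a|$, where $f$ is any nondecreasing real function with $f(0)=0$. Discontinuities are allowed.

**Definition 2.** Let $s\in\mathcal M_r$ and let $\psi(x)=\sigma(s(x))$ be a unit vector, with the normalization absorbed into $\sigma$. Fix $\gamma\in(0,1]$ and $\varepsilon>0$. A string $x$ is *stable* if
$$|\sigma(a)-\psi(x)|\le\varepsilon^2|\psi(x)|\quad\text{whenever}\quad|a-s(x)|\le\gamma|\psi(x)| .$$
The pair $(\sigma,s)$ has *margin $\gamma$ at accuracy $\varepsilon$* if the unstable strings have total weight $\sum|\psi(x)|^2\le\varepsilon^2$.

**Theorem 2.** *Let $0<\varepsilon\le1/4$. Suppose $\psi=\sigma(s)$, where $\sigma$ is a monotone activation, $s\in\mathcal M_r$, and $(\sigma,s)$ has margin $\gamma$ at accuracy $\varepsilon$. Given $r,\gamma,\varepsilon$, but neither $\sigma$ nor $s$, Algorithm 1 learns $\psi$ to error $3\varepsilon$ in time $\operatorname{poly}(n,r,1/\gamma,1/\varepsilon)$.*

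If $\sigma$ is $L$-Lipschitz, every string is stable for $\gamma=\varepsilon^2/L$. This covers clipping, soft thresholding and $\tanh$. For real $s$, it shows that the ReLU state $s_+/\|s_+\|$ is learned in time $\operatorname{poly}(n,r,1/\|s_+\|,1/\varepsilon)$.

The margin does not require the state to be spread over many strings. For example, take $s$ proportional to the number of satisfied terms of a satisfiable $k$-term DNF formula, and clip this count at one. Then $r,L\le k$. So the uniform superposition of the satisfying assignments is learned in time $\operatorname{poly}(n,k,1/\varepsilon)$, whatever their density.

### C. Quantum samples of mixtures

For a typical mixture of product distributions, the square root has exponentially small margin, so Theorem 2 does not give an efficient algorithm. A different certificate avoids the margin altogether.

**Theorem 3.** *Let $0<\varepsilon\le1/2$. Given the parameters below, Algorithm 1 learns the quantum sample of $p$ to error $\varepsilon$*

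*(a) in time $\operatorname{poly}(n,r,A,1/\varepsilon)$, if $p$ comes from an HMM with $r$ states and ambiguity at most $A$;*

*(b) in time $\operatorname{poly}(n,k,1/\varepsilon)$, if $p$ is a mixture of $k$ HMMs of arbitrary ambiguity, each with at most a fixed number $r_0$ of states.*

In particular, mixtures of $k$ product distributions or Markov chains are learned in time $\operatorname{poly}(n,k,1/\varepsilon)$. There is no assumption on separation, conditioning or the mixing weights. The resulting sampler and evaluator are classical.

With classical data, mixtures of $k$ subcubes have statistical query complexity $n^{\Omega(\log k)}$ [3]. Part (a) also contains the automata that encode noisy parity [1].

### D. Entanglement and the role of the margin

**Proposition 4.**

*(a) There is a constant $c>0$ with the following property. For every large $n$ divisible by four, there is a real $s\in\mathcal M_{3n/2}$ with $\|s_+\|\ge(6n)^{-1/2}$ such that every vector within $2n^{-2}$ of $s_+/\|s_+\|$ has Schmidt rank at least $2^{cn}$ across every bipartition with at least $n/3$ qubits on each side.*

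*(b) For every large power of two $k$, there is a mixture of $k^2$ subcubes on $2k\log_2k$ bits such that every vector within $1/k$ of its quantum sample has Schmidt rank $k^{\Omega(\log k/\log\log k)}$ across the middle cut.*

At error $n^{-2}$, the states in (a) thus need scattering layers of width $\Omega(n)$ in every qubit order. They are also beyond the linear combinations of Ref. [9], as noted in Appendix D. Theorem 2 learns them to that error in polynomial time.

**Proposition 5.** *Suppose that there is a pseudorandom function family in $\mathrm{NC}^1$ that is secure against polynomial-time quantum adversaries making superposition queries. Then no $\operatorname{poly}(n)$-time algorithm learns, to error $1/10$, all states $s_+/\|s_+\|$ with real $s\in\mathcal M_{2n+6}$ and $\|s_+\|\ge2^{-n}$.*

Under this assumption, the dependence on $1/\gamma$ in Theorem 2 cannot be made polylogarithmic. Lattice-based candidates for such functions are studied in Refs. [17, 18].

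## IV. Calibrated sequential learning

The algorithm keeps a hypothesis $\phi$ and groups strings by the approximate value of $\phi(x)$. On each group it uses Fact 1 to look for an MPS correlated with the residual $\psi-\phi$. The groups change after every update, which allows $\phi$ to acquire large Schmidt rank.

### A. Level sets and updates

Put $\eta=\varepsilon^2/(128K)$. For $a\in\mathbb C$, define $[a]$ by rounding the real and imaginary parts towards zero to $\lceil\log_2(1/\eta)\rceil+1$ significant bits. A part smaller than $\eta2^{-n/2}$ in absolute value is replaced by zero. Then
$$|[a]|\le|a|,\qquad|a-[a]|\le\eta|a|+2\eta2^{-n/2}. \tag{2}$$
On the disc $|a|\le2$ there are $J=\operatorname{poly}(n,1/\eta)$ rounded values, which we call *levels*. Put $\beta=\varepsilon^2/(88JK^2)$.

For a level $z$, let $1_z$ be the indicator of $\{x:[\phi(x)]=z\}$. Write $R=\psi-\phi$, $R_z=1_zR$ and $\phi_z=1_z\phi$.

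**Algorithm 1.**

1. Use Fact 1 to find an MPS $h_0$ with $|\langle h_0,\psi\rangle|\ge1/(8K)$. Fix the global phase of $\psi$ so that this overlap is positive. Set $\phi=0$.
2. For each level $z$, try the following updates.
   - *Addition.* Apply Fact 1 to copies of $R_z$, obtaining $h$. Estimate $\langle h,R_z\rangle$ by a number $c$, to error $\beta$. If $|c|\ge3\beta$, replace $\phi$ by $\phi+c\,1_zh$.
   - *Contraction.* Estimate the gain $\|R\|^2-\|R+(1-\lambda)\phi_z\|^2$ to error $\beta^2/4$, uniformly over complex $|\lambda|\le1$. Choose $\lambda$ that maximizes the estimate to within $\beta^2/4$. If its estimated gain is at least $5\beta^2/4$, replace $\phi_z$ by $\lambda\phi_z$.
3. As soon as an update is made, restart step 2 with the new level sets. If a full pass makes no update, output $\phi$.

### B. Evaluation of the hypothesis

All coefficients and tensor entries are rounded to numbers with dyadic real and imaginary parts. One computes $\phi(x)$ exactly by replaying the updates on the single string $x$.

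The restriction $|\lambda|\le1$ keeps the hypothesis preparable. It ensures that $|\phi|$ stays below a polynomial-size sum of absolute values of known MPS, whereas unrestricted rescalings could compound exponentially. Appendix A uses this bound to prepare $\phi$ and $R_z$.

## V. Conclusion and discussion

Polynomial Schmidt rank is not the limit of efficient sequential learning. When the sweep is repeated on level sets of the hypothesis, it learns every state with a polynomially bounded certificate of sufficiently small slack $\alpha$. This includes monotone functions of MPS with inverse-polynomial margin, and quantum samples of mixtures.

The results have limits. Every state covered here has inverse-polynomial overlap with some MPS, and the rank lower bounds concern inverse-polynomial error. The output is a circuit, rather than the original activation or mixture. The polynomials have not been optimized, and no numerical claims are made.

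We do not obtain polynomial time for HMMs whose size and ambiguity are both unrestricted. That is the main open question. Another is whether gradient descent on scattering layers can replace Fact 1.

# Supplementary Material

## Appendix A: Preparation of hypotheses and residuals

Circuits below are implemented to error $2^{-b}$ with overhead polynomial in $b$. A polynomial $b$ makes the total error over all calls negligible, so we describe them as exact.

**Lemma S1.** *Let $h_1,\dots,h_m$ be given nonzero MPS of norm at most one. Let $v$ be efficiently computable, with $|v(x)|\le C\sum_i|h_i(x)|$. There is a polynomial-size circuit $V$, with ancillas, such that*
$$(\langle0|\otimes I)V|0\rangle=\frac{v}{Cm}.$$
*Moreover, $|v|^2/\|v\|^2$ can be sampled classically in at most $C^2m^2/\|v\|^2$ expected trials.*

*Proof.* Define
$$D_i(x)=\frac{v(x)}{C\sum_j|h_j(x)|}\,\frac{\overline{h_i(x)}}{|h_i(x)|},$$
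with value zero where $h_i(x)=0$. Then $|D_i|\le1$ and $v=C\sum_iD_ih_i$.

Prepare a uniform superposition over $i$ and, controlled on $i$, the state $h_i/\|h_i\|$. Rotate an ancilla so that its amplitude on $|0\rangle$ is $\|h_i\|D_i(x)$, and uncompute the workspace. Undoing the superposition over $i$ gives the circuit.

For sampling, propose $x$ with probability proportional to $\sum_i|h_i(x)|^2$. Accept it with probability $|v(x)|^2/(C^2m\sum_i|h_i(x)|^2)$, which is at most one by Cauchy–Schwarz. ∎

Given such circuits $V,W$ for $v,w$, the ancilla-zero block of $V|0\rangle\langle0|W^\dagger$ is a known inverse-polynomial multiple of $|v\rangle\langle w|$. Hadamard tests therefore estimate $\langle w,v\rangle$ and $\langle w,\psi\rangle\langle\psi,v\rangle$ to any inverse-polynomial error.

Take $v=h_0$ and put $a_0=\langle h_0,\psi\rangle\ge1/(8K)$. We obtain estimates of $a_0$, and then of $\langle w,\psi\rangle$ for every $w$ covered by Lemma S1.

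**Lemma S2.** *Suppose $\|R\|\le1$, and $\phi$ satisfies the hypothesis of Lemma S1 with polynomial $C$ and $m$. Then both updates can be implemented in polynomial time, with any inverse-polynomial failure probability. The addition step finds a dyadic MPS $h$ with $\|h\|\le1$ and*
$$\max_{g\in\mathcal M_r}|\langle g,R_z\rangle|\le|\langle h,R_z\rangle|+4\beta . \tag{A1}$$

*Proof.* Lemma S1 covers $\phi$, $\phi_z$ and $1_zh$. This supplies all the required estimates, since the contraction gain is determined by $\langle\phi_z,\psi\rangle$ and $\|\phi_z\|^2$.

Choose an estimate $\hat a_0$ with $|a_0/\hat a_0-1|\le\beta/2$. By a linear combination of the circuits above and a measurement of $1_z$, apply an inverse-polynomial multiple of
$$1_z\big(I-|\phi\rangle\langle h_0|/\hat a_0\big)$$
to a copy of $\psi$. On success, the state is proportional to $R'_z=1_z(\psi-a_0\phi/\hat a_0)$. Since $\|\phi\|\le2$, we have $\|R'_z-R_z\|\le\beta$.

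If $\|R'_z\|<\beta$, then (A1) holds for every $h$. Otherwise, polynomially many attempts yield enough copies for Fact 1 with high probability. Whenever too few attempts succeed, we take $h=h_0$.

Apply Fact 1 with $\tau=\beta^2/8$. To amplify its success probability, repeat it and keep the candidate with the best estimated fidelity, losing at most another $\beta^2/8$. As $\|R'_z\|\le2$, the result satisfies
$$\max_{g\in\mathcal M_r}|\langle g,R'_z\rangle|\le|\langle h,R'_z\rangle|+\beta .$$
Replacing $R'_z$ by $R_z$ costs $2\beta$. Finally, put $h$ in canonical form, shrink it slightly and round its tensors, changing it by at most $\beta$ in norm. This gives (A1). ∎

## Appendix B: Effectiveness of calibrated learning

We prove Proposition 1, conditioning throughout on the success of the polynomially many estimates.

**Initialization.** Summing (1) at $z=0$ gives $\operatorname{Re}\langle g_0,\psi'\rangle\ge1/2$. Hence some vector in $\mathcal M_r$ has overlap at least $1/(2K)-\delta\ge1/(4K)$ with $\psi$. Fact 1, amplified and rounded as above, implements step 1.

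Certificates are compatible with changes of global phase. If $|\omega|=1$, then $\omega g_{z/\omega}$ and $\kappa_{z/\omega}$ certify $\omega\psi'$. We may therefore rotate $\psi$ and $\psi'$ together to meet the phase convention.

**Running time.** Initially $\|R\|=1$. An addition decreases $\|R\|^2$ by at least
$$2\operatorname{Re}\big(\bar c\langle h,R_z\rangle\big)-|c|^2\ge|c|^2-2\beta|c|\ge3\beta^2 .$$
A contraction decreases it by at least $\beta^2$. So there are at most $\beta^{-2}$ updates, and at all times $\|R\|\le1$ and $\|\phi\|\le2$.

Every addition has $|c|\le2$, and no contraction increases any $|\phi(x)|$. Thus $|\phi(x)|\le2\sum_i|h_i(x)|$, where the sum runs over the additions made so far. Lemmas S1 and S2 apply at every step. This proves the time bound and the claim about the three operations.

**Conditions at termination.** When no addition is made, $|\langle h,R_z\rangle|\le4\beta$. By (A1) and the first condition of Definition 1,
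$$|\langle g_z,R_z\rangle|\le8K\beta\qquad\text{for every level }z. \tag{B1}$$

When no contraction is made, every $|\lambda|\le1$ has true gain at most $2\beta^2$. The value $\lambda=1-\beta\kappa_z$ is allowed, because $|\lambda|^2\le1-2\beta+\beta^2K^2\le1$. Its gain is
$$-2\beta\operatorname{Re}\langle\kappa_z\phi_z,R\rangle-\beta^2|\kappa_z|^2\|\phi_z\|^2 .$$
It follows that
$$-\operatorname{Re}\langle\kappa_z\phi_z,R\rangle\le\beta+2K^2\beta\le3K^2\beta . \tag{B2}$$

**Use of the certificate.** Define
$$\zeta(x)=[\phi(x)],\qquad G(x)=g_{\zeta(x)}(x)-\kappa_{\zeta(x)}\zeta(x).$$
By (2), $\|\phi-\zeta\|\le4\eta$ and $\|G\|\le\|U\|+K\|\zeta\|\le3K$. Sum (B1) and (B2) over the levels. Replacing $\phi$ by $\zeta$ in (B2) costs at most $4K\eta$ in total, so
$$\operatorname{Re}\langle G,\psi-\phi\rangle\le11JK^2\beta+4K\eta .$$
Now apply (1) at $z=\zeta(x)$ and sum over $x$:
$$\begin{aligned}
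\|\psi'-\zeta\|^2&\le\alpha+\operatorname{Re}\langle G,\psi'-\zeta\rangle\\
&\le\alpha+3K(\delta+4\eta)+11JK^2\beta+4K\eta\\
&=\alpha+3K\delta+\varepsilon^2/4 .
\end{aligned}$$
Since $\|\phi-\zeta\|\le\varepsilon/2$, the proposition follows. ∎

## Appendix C: Construction of certificates

### 1. Monotone activations

We prove Theorem 2. Put $\mu=\gamma\varepsilon^2$. For $z\in\mathbb C$, let $w=w(z)$ be the unique minimizer of
$$\Phi(w)+\tfrac\mu2|w|^2-z\cdot w .$$
Then $y=z-\mu w$ is a subgradient of $\Phi$ at $w$. Zero is a subgradient at zero, so $y\cdot w\ge0$. Hence $z\cdot w\ge\mu|w|^2$ and $|w|\le|z|/\mu$.

Define
$$g_z=\frac2\gamma s,\qquad\kappa_zz=\frac2\gamma w+2z,$$
with $\kappa_0=2$. The first three conditions of Definition 1 hold with $K=4/(\gamma\varepsilon)^2$.

Fix $x$, and abbreviate $s=s(x)$ and $\psi=\psi(x)$. For any $a\in\mathbb C$, convexity gives
$$\begin{aligned}
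\Phi(w)&\ge\Phi(s)+\psi\cdot(w-s),\\
\Phi(a)&\ge\Phi(w)+y\cdot(a-w),\\
\Phi(s)&\ge\Phi(a)+\sigma(a)\cdot(s-a).
\end{aligned}$$
Adding these inequalities yields
$$B:=(s-w)\cdot(\psi-y)\ge(a-s)\cdot(y-\sigma(a)).$$
Taking $a=s$ shows that $B\ge0$. If $x$ is stable, take $a-s$ of length $\gamma|\psi|$ in the direction of $y-\psi$, or in any direction if $y=\psi$. This gives
$$B\ge\gamma|\psi|\big(|\psi-y|-\varepsilon^2|\psi|\big). \tag{C1}$$

Let $I$ denote the left side of (1). Substituting $z=y+\mu w$, we find
$$\begin{aligned}
I&=\frac2\gamma B+2\varepsilon^2\big(|w|^2-s\cdot w\big)+2|\psi-z|^2-2\psi\cdot(\psi-z)\\
&\ge\frac2\gamma B+\varepsilon^2\big(|w|^2-|s|^2\big)+2|\psi-z|^2-2|\psi||\psi-z| .
\end{aligned} \tag{C2}$$

For an unstable string, $B\ge0$ and $2|\psi||\psi-z|\le|\psi|^2+|\psi-z|^2$ imply
$$I\ge|\psi-z|^2-|\psi|^2-\varepsilon^2|s|^2 .$$

For a stable string, $\mu\le\varepsilon^2$ implies
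$$2|\psi||\psi-z|\le2|\psi||\psi-y|+\varepsilon^2\big(|\psi|^2+|w|^2\big).$$
Together with (C1) and (C2), this gives
$$I\ge|\psi-z|^2-3\varepsilon^2|\psi|^2-\varepsilon^2|s|^2 .$$

Summing the error terms over $x$ gives $\alpha\le5\varepsilon^2\le1/2$. Proposition 1, run with accuracy $\varepsilon/2$, has error at most $(\sqrt5+1/2)\varepsilon\le3\varepsilon$. ∎

### 2. Quantum samples

We prove Theorem 3. Write $p=\sum_ju_j^2$ with $u_j\ge0$. In case (a), $j$ runs over hidden paths. In case (b), $u_j^2$ is the $j$th weighted component, and we put $A=k$. In both cases $W=\sum_ju_j$ satisfies $\|W\|^2\le A$.

For $a>0$, define
$$F_a(x)=\sum_ju_j(x)\min\{u_j(x)/a,\,1\}.$$
This vector compares $\psi=\sqrt p$ with $a$, without taking the square root of a sum.

**Lemma S3.** *If $\psi(x)\le a$, then $0\le F_a(x)\le\psi(x)$. If $\psi(x)\ge a$, then $F_a(x)\ge\psi(x)$.*

*Proof.* We always have $u_j\le\psi$. In the first case, $F_a=\psi^2/a\le\psi$. In the second, $\min\{u_j/a,1\}\ge u_j/\psi$, so $F_a\ge\sum_ju_j^2/\psi=\psi$. ∎

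Put $\xi=\varepsilon/(8A)$ and $\vartheta=\xi2^{-n/2}$.

**Lemma S4.** *For each $a\ge\vartheta$ there is an unnormalized MPS $\widetilde F_a$ with*
$$0\le\widetilde F_a\le W,\qquad|\widetilde F_a-F_a|\le2\xi W+\vartheta .$$
*Its bond dimension is $r\operatorname{poly}(n/\xi)$ in case (a), and $k\operatorname{poly}(n/\xi)$ in case (b) for fixed $r_0$.*

*Proof.* (a) Give each nonzero transition probability $T$ the integer cost $\lceil(n/\xi)\ln(1/\sqrt T)\rceil$. For a path of total cost $\ell$, put $\tilde u=e^{-\xi\ell/n}$. Then $e^{-\xi}u\le\tilde u\le u$.

If $\ell$ exceeds $N=\lceil(n/\xi)\ln(1/(\xi\vartheta))\rceil$, set $\tilde u=0$ instead. In that case $u\le e^\xi\xi\vartheta\le2\xi a$. So for every path,
$$\big|\min\{\tilde u/a,1\}-\min\{u/a,1\}\big|\le2\xi .$$
Take $\widetilde F_a=\sum_ju_j\min\{\tilde u_j/a,1\}$. Its bond index stores the hidden state and the cost so far, capped at $N+1$. Its tensors have entries $\sqrt{T_t}$, and its right boundary vector supplies the last factor. The bond dimension is at most $r(N+2)$.

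(b) Compute $u_j(x)^2$ by the forward recursion on $r_0$ nonnegative numbers, starting from the mixing weight. After each step, round every number down to a power of $e^{-\xi/n}$, and replace it by zero if it is below $\omega=(\xi\vartheta)^2/(nr_0)$. For fixed $r_0$, this is a deterministic automaton with $\operatorname{poly}(n/\xi)$ states.

A discarded number contributes at most itself to the final probability. The computed value $\tilde u_j^2$ therefore satisfies
$$e^{-\xi}u_j^2-nr_0\omega\le\tilde u_j^2\le u_j^2 ,$$
and so $0\le u_j-\tilde u_j\le\xi u_j+\xi\vartheta$.

Take $\widetilde F_a=\sum_j\tilde u_j\min\{\tilde u_j/a,1\}$, a sum of $k$ functions computed by these automata. The map $u\mapsto u\min\{u/a,1\}$ is 2-Lipschitz. Hence the error is at most $2\xi W+2k\xi\vartheta\le2\xi W+\vartheta$. ∎

For $z\in\mathbb C$, put $b=\operatorname{Re}z$ and $a=\max\{b,\vartheta\}$. Choose $g_z=2\widetilde F_a$ and $\kappa_z=2$. The first three conditions of Definition 1 hold with $U=2W$ and $K=2\sqrt A$.

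By Lemma S3, $(F_a-\psi)(\psi-b)\ge0$ unless both $b$ and $\psi$ are below $\vartheta$. In that remaining case, $|F_a-\psi|\le\vartheta$. Therefore, at every string,
$$\begin{aligned}
2(\widetilde F_a-z)\cdot(\psi-z)&=2|\psi-z|^2+2(\widetilde F_a-\psi)(\psi-b)\\
&\ge2|\psi-z|^2-2(2\xi W+2\vartheta)|\psi-z|\\
&\ge|\psi-z|^2-(2\xi W+2\vartheta)^2 .
\end{aligned}$$
This is (1), with $\alpha\le(2\xi\sqrt A+2\xi)^2\le\varepsilon^2/4$. Proposition 1 with accuracy $\varepsilon/2$ completes the proof. ∎

## Appendix D: Entanglement of the learned states

We prove Proposition 4 using two standard facts. On a finite abelian group, the kernel $f(x-y)$ has singular values $|\hat f(\chi)|$ with respect to the uniform measure. If a singular value $\lambda$ has multiplicity at least $M$, every approximation of rank at most $M/2$ has squared error at least $M\lambda^2/2$.

**(a)** There are 3-regular graphs on every large even number $n$ of vertices with edge expansion bounded below by a constant [19]. Take one, put $z_i=(-1)^{x_i}$, and let
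$$H=\sum_{ij\in E}z_iz_j,\qquad s=H/\|H\| .$$
As a sum of $3n/2$ product vectors, $s$ lies in $\mathcal M_{3n/2}$. Under the uniform distribution, $\mathbb EH=0$, $\mathbb EH^2=3n/2$ and $|H|\le3n/2$. Hence $\mathbb EH_+=\mathbb E|H|/2\ge1/2$, which gives $\|s_+\|\ge(6n)^{-1/2}$.

Fix a bipartition as in the statement. It cuts $\Omega(n)$ edges, and a greedy choice among them gives an induced matching $M$ of size $\Omega(n)$. We reveal a uniformly random string in three stages.

First reveal all vertices outside $M$. Call an edge of $M$ *free* if, at each of its endpoints, the other two neighbours have opposite signs. Each edge is free with probability at least $1/4$. So with probability at least $1/7$, the number $f$ of free edges is at least $|M|/8$.

Next reveal the endpoints of the non-free edges. Now $H=b+\sum_{e\text{ free}}w_e$, where $w_{ij}=z_iz_j$ and $b$ is determined by the revealed values. Since $\mathbb Eb^2\le3n/2$, with constant probability both $f\ge|M|/8$ and $|b|\le10\sqrt n$ hold.

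Finally choose an even $m\in[f/2-2,f/2]$ and reveal the endpoints of $f-m$ free edges. Because $|E|$ is even, $f-m\equiv b\pmod2$. By the binomial estimate, these edges sum to $-b$ with probability $\Omega(n^{-1/2})$.

We have obtained disjoint subcubes, of total measure $\Omega(n^{-1/2})$, on each of which $H=S:=w_1+\dots+w_m$ for an even $m=\Theta(n)$. Each subcube is a submatrix for the bipartition. On it, the singular values of $H_+$ are the absolute Fourier coefficients of $S_+=(S+|S|)/2$.

The discrete derivative of $|S|$ in one variable is the majority of the other $m-1$ variables. So each coefficient of $|S|$ of degree $j+1$ equals a coefficient of that majority of degree $j$. For odd $j\le m-1$, majority has Fourier weight $\Omega(j^{-3/2})$ at degree $j$ [20].

Choose odd $j$ with $|j+1-m/2|\le1$. Then $S_+$ has $\binom m{j+1}=2^{\Omega(n)}$ equal singular values of total squared weight $\Omega(n^{-3/2})$. Restricting to a submatrix cannot increase rank. Hence, for small $c>0$, every matrix of rank below $2^{cn}$ has mean squared distance $\Omega(n^{-2})$ from $H_+$. Dividing by $\mathbb EH_+^2\le3n/2$ leaves a distance $\Omega(n^{-3/2})$ from the normalized state. This exceeds $2n^{-2}$ for large $n$. ∎

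The same bound excludes linear combinations with small coefficients. If $h_i\in\mathcal M_r$, then $\sum_ic_ih_i$ has nuclear norm at most $\sqrt r\sum_i|c_i|$ across the middle cut. It is therefore within $\sqrt{r/D}\sum_i|c_i|$ of rank $D$. Approximating the state above to error $n^{-2}$ forces $\sqrt r\sum_i|c_i|\ge2^{\Omega(n)}$.

**(b)** For $x,y\in\mathbb Z_k^k$, written in binary with $x$ first, let $N(x,y)=\#\{i:x_i=y_i\}$ and $p=k^{-2k}N$. This is the equal mixture of the $k^2$ subcubes $\{x_i=y_i=b\}$. The Schmidt coefficients of $\sqrt p$ are the absolute Fourier coefficients of $\sqrt N$, viewed as a function of $x-y$.

Expand $\sqrt N$ in the independent centred indicators of the events $x_i=y_i$. A character with $j\ge1$ nonzero coordinates has coefficient
$$k^{-j}\,\mathbb E\big[(\Delta^jf)(B)\big],$$
where $f(t)=\sqrt t$, $\Delta$ is the forward difference, and $B\sim\operatorname{Bin}(k-j,1/k)$. Using
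$$\sqrt t=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-ut})\,u^{-3/2}\,du$$
and $\Pr[B=0]\ge1/e$, we get
$$\big|\mathbb E(\Delta^jf)(B)\big|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-u})^j\,\mathbb E[e^{-uB}]\,u^{-3/2}\,du\ \ge\ \frac{2^{-j}}5 .$$
The last step restricts the integral to $u\ge1$.

There are $M_j=\binom kj(k-1)^j\ge(k^2/(2j))^j$ such characters. So rank at most $M_j/2$ leaves squared error at least $(8j)^{-j}/50$. For $j=\lfloor\log k/\log\log k\rfloor$, this is $k^{-1-o(1)}>k^{-2}$, while $M_j=k^{\Omega(j)}$. ∎

## Appendix E: Hardness without a margin

We prove Proposition 5, using the device of repeating the input from Ref. [22].

Let $F:\{0,1\}^m\to\{0,1\}$ belong to the pseudorandom family. By Barrington's theorem [21], $F$ is computed by an oblivious branching program of width five and length $\ell=\operatorname{poly}(m)$. Let $P(x^{(1)},\dots,x^{(\ell)})$ be its output when step $j$ reads its bit from $x^{(j)}$. On $n=m\ell+1$ bits, define
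$$H=1-\sum_{j<\ell}\sum_{i\le m}\mathbf 1\big[x_i^{(j)}\ne x_i^{(j+1)}\big]-\mathbf 1\big[b\ne P(x^{(1)},\dots,x^{(\ell)})\big],$$
where $b$ is the last bit, and put $s=H/\|H\|$.

Across any prefix cut, each comparison has rank at most two and the last term has rank at most five. So $s\in\mathcal M_{2n+6}$. The function $H_+$ equals one when no condition is violated, and zero otherwise. Since $|H|\le n$, we have $\|s_+\|\ge2^{-n}$ for large $n$, and
$$\frac{s_+}{\|s_+\|}=\psi_F:=2^{-m/2}\sum_x|x\rangle^{\otimes\ell}|F(x)\rangle .$$

One quantum query to $F$ prepares $\psi_F$. Run the supposed learner on these copies, enforcing its time bounds, and use swap tests to estimate the fidelity of its prepared output with $\psi_F$. For $F$ in the family, this fidelity exceeds $0.9$ with probability at least $0.99$.

Now let $F$ be uniformly random. For a fixed unit vector $v$, the overlap $\langle v,\psi_F\rangle$ is a sum of independent terms. Its mean has modulus at most $1/\sqrt2$, and the squared ranges of the terms sum to at most $2^{1-m}$. Hoeffding's inequality gives
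$$\Pr\big[|\langle v,\psi_F\rangle|>3/4\big]\le\exp(-\Omega(2^m)).$$
Apply this to the eigenvectors of a fixed mixed state and use Markov's inequality. Its fidelity with $\psi_F$ exceeds $0.7$ with probability at most $\exp(-\Omega(2^m))$.

The learner has only $2^{\operatorname{poly}(m)}$ possible outputs. By a union bound, except with negligible probability none of them has fidelity above $0.7$. The fidelity estimate thus distinguishes the family from random functions, a contradiction. ∎
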